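\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathsf{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf Efficient Inference for Conditional Shapley Feature Importance at the Sharp Smoothness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Wald inference for the conditional Shapley (SAGE) importance of a prediction function is known to be valid when the fitted feature law converges faster than $n^{-1/4}$. We weaken this requirement. It suffices that the log-density error of the sampler lie within $o_P(n^{-1/4})$ of a ball of $\beta$-H\"older functions with interactions among at most $t+1$ features, where $\beta>t/4$. The sampler may be inconsistent, the prediction function need only be bounded and measurable, and the threshold does not involve the number of features. When the log-density itself lies in such a ball, as for a H\"older vine truncated after $t$ trees, no sampler has to be supplied and we attain the efficiency bound of the model. The threshold is exact. If $\beta\le t/4$, then for every bounded prediction function and every feature it uses, no estimator is uniformly $\sqrt n$-asymptotically normal, and the minimax rate is $n^{-4\beta/(4\beta+t)}$.
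\end{abstract}

\section{Introduction}

The conditional SAGE value of a feature is its Shapley share of the variance of a prediction function $f$, with absent features averaged under their conditional law \citep{Covert2020,Aas2021}. Sensitivity analysts call it a Shapley effect \citep{OwenPrieur2017}. Since $f$ is known, the statistical difficulty lies in the law of the $p$ features. \citet[Theorem~1]{Gnasso2026} fits this law with a copula, for instance a nonparametric vine \citep{NaglerCzado2016}, and obtains a $\sqrt n$-normal cross-fitted estimator provided that the fit converges at rate $o_P(n^{-1/4})$.

Other first-order results need the same rate. They include those of \citet{WilliamsonFeng2020} for Shapley importance, \citet[Theorem~2.4]{DetteHan2026} for Sobol' indices, and \citet{Whitehouse2026} for moments of marginal SHAP. (The complementary problem, with a known law and an unknown rule, is studied by \citealp{Karakulev2026}.) The rate is demanding even under strong structure. A vine truncated after $t$ trees is a product of functions of $t+1$ variables. Factorization removes $p$ from the exponent in density estimation \citep{Stone1994,Vandermeulen2024}, but a $\beta$-H\"older factor cannot be learned faster than $n^{-\beta/(2\beta+t+1)}$ \citep{Stone1982}. The rate condition on the sampler thus calls for $\beta>(t+1)/2$.

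The known ways past $n^{-1/4}$ are higher-order influence functions \citep{Robins2008} and double cross-fitting \citep{NeweyRobins2018,McClean2024}. Applied to a coalition $S$, their H\"older theory asks that $\E[f(X)\mid X_S]$ have smoothness above $|S|/4$, which means $(p-1)/4$ for the Shapley sum. A factorization of the density does not bring these regressions within reach of that theory. They can depend on all of $X_S$ without additive structure, and they are discontinuous when $f$ is, say, a tree ensemble.

We prove three results. Theorem~\ref{thm:an} gives the limit law of \citet{Gnasso2026} under a weaker assumption on the sampler: its log-density error must be $o_P(n^{-1/4})$ only \emph{after removal of an arbitrary element of a H\"older ball of $(t+1)$-way interactions}, with $\beta>t/4$. Theorem~\ref{thm:eff} treats laws whose log-density lies in that ball. It assumes no nuisance rate and no knowledge of the interaction graph, and it lowers the asymptotic variance to the efficiency bound. Theorem~\ref{thm:sharp} shows that $\beta>t/4$ is necessary for every $f$ that uses the feature in question, and determines the minimax rate at all lower smoothness levels. For pairwise interactions the threshold falls from $\beta>1$ to $\beta>1/4$, in every dimension.

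Several ingredients are classical. Independent training samples for the two residuals come from \citet{NeweyRobins2018}, and exponential tilting of a preliminary density from \citet{EfronTibshirani1996}. Unbiased estimation of truncated multilinear terms goes back to \citet{BickelRitov1988}, \citet{KerkyacharianPicard1996} and \citet{Robins2008}. The lower bound uses the random-sign mixtures of \citet{BirgeMassart1995} and \citet{Robins2009}. For $t=p-1$ and smooth $f$ our exponent is the familiar one from that literature. What is new is the passage to $t<p-1$ and rough $f$. It rests on an expansion of every value function in low-order marginals in which no two factors share more than $t$ variables. The expansion is modeled on the cluster expansions of liquid theory \citep{MoritaHiroike1961}.

Section~\ref{sec:bg} introduces the parameter and the model, and Section~\ref{sec:meth} the estimators. The theorems appear in Section~\ref{sec:theory} with short sketches and are proved in full in the supplement. Examples and limitations follow in Sections~\ref{sec:ex} and~\ref{sec:disc}.

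\section{Background}\label{sec:bg}

We observe $n$ independent copies of $X\in[0,1]^p$, with law $P$ and density $p_X$. The dimension $p\ge2$ is fixed. We write $Pg=\int g\,dP$, and $\Pn g$ for a sample average. Norms $\|\cdot\|_2$ and unmarked integrals refer to Lebesgue measure. For $S\subseteq[p]$, the operator $\I_S$ integrates out the coordinates outside $S$.

\subsection{Conditional Shapley values and the SAGE parameter}

For a positive weight $q$ on the cube, not necessarily normalized, put $Q_Sg=\I_S(qg)/\I_Sq$ and $v_S^q=Q_Sf$. With $w_S=|S|!\,(p-|S|-1)!/p!$, define
\[
\psi_j^q=\sum_{S\subseteq[p]\setminus\{j\}}w_S\bigl\{(f-v_S^q)^2-(f-v^q_{S\cup\{j\}})^2\bigr\}.
\]
We drop the superscript when $q=p_X$, so that $v_S(X)=\E[f(X)\mid X_S]$. The target is $\Psi_j=\Psi_j(P)=P\psi_j$, and we set $\sigma_j^2=\Var_P\,\psi_j$. Because $f-v_S$ is orthogonal to functions of $x_S$, any two such functions $v',v''$ satisfy
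\begin{equation}\label{eq:pyth}
P\{(f-v')(f-v'')\}=P(f-v_S)^2+P\{(v'-v_S)(v''-v_S)\}.
\end{equation}

\subsection{Truncated vines and interaction models}

Fix $t\in\{1,\dots,p-1\}$ and put $k=t+1$. Unless stated otherwise, $e$ ranges over the $k$-element subsets of $[p]$. Let $\cA$ be the space of sums $\sum_eg_e(x_e)$ with $g_e\in L^2$. For $\beta,L>0$ define
\[
\cH=\{\theta\in\cA:\|\theta\|_{C^\beta}\le L\},\qquad
\cP=\{P:\log p_X\in\cH\}.
\]
The H\"older norm controls the derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older constant, of exponent $\beta-\lceil\beta\rceil+1$, of the highest ones.

A pair-copula in the $i$-th tree of a vine involves $i+1$ coordinates. Subject to the H\"older bound on the joint log-density, $\cP$ therefore contains every vine truncated after $t$ trees, with or without the simplifying assumption. It also contains every Markov random field with cliques of size at most $k$, and models in which all $\binom pk$ interactions are present.

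The Hoeffding projections are $\sum_{B\subseteq A}(-1)^{|A\setminus B|}\I_B$ for $A\subseteq[p]$. Assign each $A$ with $|A|\le k$ to one $e\supseteq A$, and let $\Pi_e$ be the sum of the projections assigned to $e$. Then $\Pi_e$ is a linear combination of the $\I_B$ with $B\subseteq e$, and $\Pi=\sum_e\Pi_e$ is the orthogonal projection onto $\cA$.

Finally, let $h_j^q$ be the projection of $\psi_j^q$ onto $\cA$ in $L^2(q\,dx)$. For $q=p_X$ write $h_j$, and set $\tau_j^2=\Var_P\,h_j$. Since $\cA$ contains the constants, $Ph_j=\Psi_j$ and $\tau_j^2\le\sigma_j^2$.

\section{Methods}\label{sec:meth}

Split the data into a fixed number $K\ge2$ of folds of nearly equal size. For each fold, cut its complement into $2R+2$ blocks of nearly equal size, where the constant $R$ is given in \eqref{eq:tuning}.

\subsection{Expansion of the value functions}

On the first block, fit a sampler with density $\hat q$ by any method. On the second, tilt it:
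\begin{equation}\label{eq:tilt}
\hat\theta=\argmin_{\theta\in\cH}\Bigl\{\int\hat q\,\mathrm e^{\theta}-\Pn\theta\Bigr\},\qquad q=\hat q\,\mathrm e^{\hat\theta}.
\end{equation}
This is a strictly convex problem on a compact convex set. The remaining error is $\rho=p_X/q$, and we shall use it through its marginals $u_e=\I_e\rho-1$.

If $\rho=\prod_e(1+\phi_e)$ with small factors $\phi_e(x_e)$, then $\rho$ can be recovered from $u=(u_e)$ by iteration. Start from $\phi^{(0)}=0$ and put
\begin{equation}\label{eq:iter}
\phi_e^{(i+1)}=\Pi_eu_e-\Pi_e\Bigl\{\prod_{e'}(1+\phi_{e'}^{(i)})-1-\sum_{e'}\phi_{e'}^{(i)}\Bigr\}.
\end{equation}
Factors with $e\subseteq S$ cancel from the conditional law given $X_S$. Accordingly, with $Z_S=\prod_{e\not\subseteq S}(1+\phi_e^{(R)})$, we define
\begin{equation}\label{eq:poly}
\rho[u]=\prod_e(1+\phi_e^{(R)}),\qquad
v_S[u]=Q_S(fZ_S)\sum_{i=0}^R(1-Q_SZ_S)^i,
\end{equation}
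where both expressions are multiplied out and terms of degree above $R$ in $u$ are discarded. Each remaining term is a \emph{diagram}, that is, it has the form $D[u]=D(u_{e_1},\dots,u_{e_r})$ with
\[
D(g_1,\dots,g_r)(x)=\int g(x,z)\prod_{a=1}^rg_a\bigl((x,z)_{E_a}\bigr)\,dz .
\]
The \emph{kernel} $g$ is known, the \emph{inner variables} $z$ range over a unit cube, and each \emph{edge} $E_a$ is a list of $k$ distinct variables among $(x,z)$. The \emph{degree} is $r$. Diagrams are multiplied with disjoint inner variables. A diagram is \emph{simple} if no two edges have the same set of variables, \emph{anchored} if every edge contains an inner variable, and \emph{closed} if $x$ is integrated out as well.

\subsection{Cross-fitted estimators}

Let $G_M$ denote the $L^2$ projection, and also its kernel, onto the functions that are polynomials of degree less than $\lceil\beta\rceil$ in each variable on every cube of the grid of side $1/M$. On a fresh block,
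\begin{equation}\label{eq:uhat}
\hat u_{e,M}(y)=\Pn\bigl\{G_M(y,X_e)/q(X)\bigr\}-1
\end{equation}
is unbiased for $G_Mu_e(y)$. Given integers $M_0\ge1$ and $\lambda\ge2$, put $M_\ell=M_0\lambda^\ell$, $\hat\Delta_{e,0}=\hat u_{e,M_0}$ and $\hat\Delta_{e,\ell}=\hat u_{e,M_\ell}-\hat u_{e,M_{\ell-1}}$. The estimate of a diagram with \emph{budget} $N$ is
\begin{equation}\label{eq:Dhat}
\hat D=\sum_{\ell:\ M_{\ell_1}\cdots M_{\ell_r}\le N}D(\hat\Delta_{e_1,\ell_1},\dots,\hat\Delta_{e_r,\ell_r}),
\end{equation}
where the $a$-th argument is computed on the $a$-th of $R$ fresh blocks. Diagrams of degree zero are known.

For $\beta>t/4$, put $b=\min(\beta,1)$ and $\gamma=b^2/(2b+k)^2$, and take
\begin{equation}\label{eq:tuning}
R=\lceil1/(2\gamma)\rceil,\qquad m=n^\mu,\qquad M_0=1,\qquad\lambda=\lceil n^\eta\rceil,
\end{equation}
with fixed $\mu\in(1/(4\beta),1/t)$ and $\eta>0$ such that $\beta(\mu-R\eta)>1/4$. Then
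\begin{equation}\label{eq:slack}
m^t/n\to0,\qquad\lambda^{\beta R}m^{-\beta}=o(n^{-1/4}).
\end{equation}

\emph{The corrected one-step estimator.} Estimate each diagram of $v_S[u]$ with budget $m$, and sum. Doing so on two disjoint groups of $R$ blocks gives $\hat v_S'$ and $\hat v_S''$. With $\hat\delta_S=(f-\hat v_S')(f-\hat v_S'')$, define
\[
\hat\Psi_j=\frac1n\sum_{i=1}^n\ \sum_{S\subseteq[p]\setminus\{j\}}w_S\bigl\{\hat\delta_S(X_i)-\hat\delta_{S\cup\{j\}}(X_i)\bigr\},
\]
where each summand uses the functions fitted outside the fold of $X_i$. Let $\hat\sigma_j^2$ be the sample variance of the $n$ summands.

\emph{The efficient estimator.} Take $\hat q\equiv1$. Form $\psi_j[u]$ by substituting $v_S[u]$ for $v_S^q$ in $\psi_j^q$, and multiply out
\begin{equation}\label{eq:F}
F=\int q\,\rho[u]\,\bigl(\psi_j[u]-h_j^q\bigr)
\end{equation}
into closed diagrams. Let $\hat F$ be the sum of the estimates, with budget $m^2$, of those of degrees $2,\dots,R$. Define $\tilde\Psi_j=n^{-1}\sum_i\{h_j^q(X_i)+\hat F\}$, cross-fitted in the same way, and let $\hat\tau_j^2$ be the sample variance of its summands.

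\section{Theory}\label{sec:theory}

\begin{assumption}[Density]\label{ass:dens}
For some $c_0<\infty$, $1/c_0\le p_X\le c_0$ on $[0,1]^p$.
\end{assumption}

\begin{assumption}[Bounded $f$]\label{ass:f}
The function $f$ is fixed and measurable, with $|f|\le M_f$.
\end{assumption}

\begin{assumption}[Sampler]\label{ass:q}
We have $\beta>t/4$. With probability tending to one $1/c_0\le\hat q\le c_0$, and
\[
d_n:=\min_{\theta\in\cH}\bigl\|\log(p_X/\hat q)-\theta\bigr\|_2=o_P(n^{-1/4}).
\]
\end{assumption}

\subsection{Asymptotic normality and coverage}

\begin{theorem}[Asymptotic normality]\label{thm:an}
Under Assumptions~\ref{ass:dens}--\ref{ass:q}, for every $j$,
\[
\hat\Psi_j-\Psi_j=(\Pn-P)\psi_j+o_P(n^{-1/2}),\qquad\hat\sigma_j^2\xrightarrow{P}\sigma_j^2 .
\]
Hence $\sqrt n(\hat\Psi_j-\Psi_j)\xrightarrow{d}\mathcal N(0,\sigma_j^2)$. If $\sigma_j>0$, the coverage of $\hat\Psi_j\pm z_{1-\alpha/2}\hat\sigma_j/\sqrt n$ tends to $1-\alpha$. The conclusions persist if, at each observation, the integrals in $\hat v_S'$ and $\hat v_S''$ are replaced by averages over $n$ independent Monte Carlo draws.
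\end{theorem}

\begin{proof}[Sketch]
The fitted value functions have bias $o(n^{-1/4})$. Their diagrams are anchored, which makes their pointwise variance $O(m^t/n)$ although the marginals are $(t+1)$-dimensional. The diagrams are also simple, which makes the inner product of the two independent errors in \eqref{eq:pyth} negligible. See Section~\ref{app:an}.
\end{proof}

\begin{remark}[Relation to the earlier rate condition]
Taking $\theta=0$ shows that Assumption~\ref{ass:q} holds for any sampler with the stated bounds and $\|\hat q-p_X\|_2=o_P(n^{-1/4})$, whether or not $P\in\cP$. This is Assumption~3 of \citet{Gnasso2026}, read as a condition on the density of the sampler. That assumption is written for the copula itself, but the proof there uses it as a rate for the conditional means. A rate for the distribution function alone would not provide this, since the empirical copula meets it for every law.
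\end{remark}

\subsection{Efficiency in the interaction model}

Call an estimator $T_n$ \emph{uniformly asymptotically normal} if there is a bounded function $s:\cP\to[0,\infty)$ such that the bounded-Lipschitz distance between the law of $\sqrt n\{T_n-\Psi_j(P)\}$ and $\mathcal N(0,s(P)^2)$ tends to zero uniformly over $\cP$.

\begin{theorem}[Efficiency]\label{thm:eff}
Let $\beta>t/4$ and let Assumption~\ref{ass:f} hold. Uniformly over $P\in\cP$,
\[
\tilde\Psi_j-\Psi_j=(\Pn-P)h_j+o_P(n^{-1/2}),\qquad\hat\tau_j^2-\tau_j^2=o_P(1),
\]
and $\tilde\Psi_j$ is uniformly asymptotically normal with $s=\tau_j$. Whenever $\|\log p_X\|_{C^\beta}<L$, the variance $\tau_j^2$ is the semiparametric efficiency bound for $\Psi_j$ in $\cP$.
\end{theorem}

\begin{proof}[Sketch]
Up to a negligible error, $F=\Psi_j-Ph_j^q$. The choice of $h_j^q$ makes its constant and linear parts vanish, and the remaining simple diagrams can be estimated with error $o_P(n^{-1/2})$. See Section~\ref{app:eff}.
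\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}[Minimax rate and impossibility]\label{thm:sharp}
Let $0<\beta\le t/4$ and let Assumption~\ref{ass:f} hold. Suppose that $f$ is not almost everywhere equal to a function of $x_{-j}$. Then
\[
\inf_{T_n}\sup_{P\in\cP}\E_P\{T_n-\Psi_j(P)\}^2\asymp n^{-8\beta/(4\beta+t)} .
\]
Moreover, no estimator is uniformly asymptotically normal, even at $\beta=t/4$.
\end{theorem}

\begin{proof}[Sketch]
For the upper bound we count the variables covered by each set of edges. The only critical configuration is three edges on $t+2$ variables, and a rearrangement of the remainder ensures that it always comes with two further small factors. For the lower bound we let $X_j$ depend on $t$ other features through oscillations with random signs. See Sections~\ref{app:up} and~\ref{app:low}.
\end{proof}

\begin{remark}[Vines are already the hardest case]
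The laws in the lower bound have uniform marginals. They are vines with a single nontrivial pair-copula, located in tree $t$, which for $t\ge2$ varies with the conditioning values. Knowing the marginals and the vine structure would therefore change neither the threshold nor the rate.
\end{remark}

\section{Examples}\label{sec:ex}

\emph{Example A: smoothness requirements.} Table~\ref{tab} compares the requirements on $\cP$. Take $t=1$ and $\beta$ just above $1/4$. The minimax rate for the density is then barely faster than $n^{-1/10}$, yet Theorem~\ref{thm:eff} gives efficient inference for any bounded $f$.

\begin{table}[h!]
\centering
\caption{Smoothness required for $\sqrt n$-inference on $\cP$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Approach & General $t$ & $t=1$, $p=20$\\
\midrule
Sampler with rate $o_P(n^{-1/4})$ & $\beta>(t+1)/2$ & $\beta>1$\\
Higher-order theory per coalition, smooth $f$ & $\beta>(p-1)/4$ & $\beta>19/4$\\
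Theorems~\ref{thm:an} and~\ref{thm:eff}, bounded $f$ & $\beta>t/4$ & $\beta>1/4$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Example B: a misspecified sampler.} Suppose that $P$ and the fitted law both have log-densities in $\cA$ with H\"older norm at most $L/2$. The working model may be a vine with the wrong trees, or may treat the features as independent. Then $d_n=0$, so Theorem~\ref{thm:an} gives valid intervals for the true $\Psi_j$. In this situation \citet[Theorem~3]{Gnasso2026} provides a bound on a bias that need not vanish.

\emph{Example C: the gain in variance.} Let $P$ be uniform on $[0,1]^3$, $t=1$, $s_i=\mathrm{sign}(x_i-1/2)$ and $f=s_1+s_2s_3$. Then $\psi_1=1+\frac43s_1s_2s_3$ and $h_1=1$. Thus $\sigma_1^2=16/9$ while $\tau_1^2=0$, so the gain in Theorem~\ref{thm:eff} is not limited by any constant factor.

\section{Discussion and Limitations}\label{sec:disc}

\emph{Scope.} We require a density bounded above and below on a box. This excludes unbounded copula densities, and it is narrower than the general compact support in \citet{Gnasso2026}. Our $\hat q$ includes the marginal densities, whose errors count toward $d_n$. A fitted $f$ is covered conditionally on an independent training sample. Untruncated simplified vines are covered through Assumption~\ref{ass:q}, but we do not determine their threshold.

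\emph{Dimensionality and tuning.} The exponents are free of $p$, whereas the constants and the number of diagrams are not. The construction uses $t$, $\beta$ and $L$, and the order $R$ has not been optimized. The results describe what is attainable asymptotically, and we report no numerical study.

\emph{Null features.} The expansions remain valid when $\sigma_j$ or $\tau_j$ is zero, but we make no coverage claim in that case.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\noindent
Section~\ref{app:lem} collects four lemmas, and the later sections prove the theorems. Throughout, $n$ is large and every block has size of order $n$. In Sections~\ref{app:lem}--\ref{app:up}, constants $c,C$ depend only on $p,t,\beta,L,c_0,M_f,K$ and the fixed tuning constants. We use the elementary properties
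\begin{equation}\label{eq:G}
\|G_Mg-g\|_\infty\le CM^{-\beta}\|g\|_{C^\beta},\qquad|G_M(y,y')|\le C\prod_i\Gamma_M(y_i,y_i'),
\end{equation}
where $\Gamma_M$ equals $M$ if its arguments lie in the same grid interval and is zero otherwise. In particular, $\|G_Mg\|_\infty\le C\|g\|_\infty$.

\section{Auxiliary lemmas}\label{app:lem}

\begin{lemma}[Tilt]\label{lem:tilt}
Suppose that Assumption~\ref{ass:dens} holds, $1/c_0\le\hat q\le c_0$ and $d_n\le n^{-1/4}$. Let $\theta^\star$ attain the minimum defining $d_n$. For any $\beta>0$, conditionally on $\hat q$, we have $\|\hat\theta-\theta^\star\|_\infty\le Cn^{-\gamma}$ with probability at least $1-1/n$.
\end{lemma}

\begin{proof}
Let $\Lambda=\log(p_X/\hat q)$ and $\mathcal L(\theta)=\int\hat q\,\mathrm e^\theta-P\theta$. For $\theta\in\cH$,
\[
\mathcal L(\theta)-\mathcal L(\Lambda)=P\{\mathrm e^{\theta-\Lambda}-1-(\theta-\Lambda)\}\asymp\|\theta-\Lambda\|_2^2 .
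\]
With $Y=\sup_{\theta\in\cH}|(\Pn-P)\theta|$ we have $\mathcal L(\hat\theta)\le\mathcal L(\theta^\star)+2Y$. Hence $\|\hat\theta-\theta^\star\|_2^2\le C(d_n^2+Y)$.

Each $\Pi_e\theta$ is a function of $k$ variables with bounded $b$-H\"older norm. Replacing it by its averages on $M^k$ grid cubes gives $\E Y\le C\{M^{-b}+(M^k/n)^{1/2}\}$. Optimizing $M$ and applying the bounded-differences inequality yields $Y\le Cn^{-b/(2b+k)}$ with probability at least $1-1/n$.

A function $g$ of $k$ variables with bounded $b$-H\"older norm satisfies $|g|\ge\|g\|_\infty/2$ on a cube of side $c\|g\|_\infty^{1/b}$. Thus $\|g\|_\infty\le C\|g\|_2^{2b/(2b+k)}$. Apply this to each $\Pi_e(\hat\theta-\theta^\star)$ and sum.
\end{proof}

In the remaining lemmas, $q$ is fixed and bounded above and below by positive constants.

\begin{lemma}[Expansion]\label{lem:exp}
\emph{(a)} The expressions $\rho[u]$ and $v_S[u]$ are sums of a bounded number of simple diagrams with bounded kernels. Their parts of degree zero are $1$ and $v_S^q$, and the part of degree one of $\rho[u]$ lies in $\cA$. The diagrams of $v_S[u]$ are anchored and depend on $x$ only through $x_S$. The product of a simple diagram and an anchored simple diagram is simple.

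\emph{(b)} Let $\rho^0$ be continuous, with $\log\rho^0\in\cA$ and $\|\rho^0-1\|_\infty\le\varepsilon\le c$. Put $u_e^0=\I_e\rho^0-1$. Then
\[
\|\rho[u^0]-\rho^0\|_\infty+\|v_S[u^0]-v_S^{q\rho^0}\|_\infty\le C\varepsilon^{R+1}.
\]
\end{lemma}

\begin{proof}
(a) We claim that $\phi_e^{(i)}$ is a sum of simple diagrams of positive degree, with constant kernels, that involve no coordinate of $x$ outside $e$. Assume this for $i$. In a product over \emph{distinct} sets $e$, two edges from different factors share only variables in some $e\cap e'$, which has fewer than $k$ elements. Such products are therefore simple. Applying $\I_B$ with $B\subseteq e$ turns the coordinates outside $B$ into inner variables and preserves simplicity. By \eqref{eq:iter}, the claim holds for $i+1$. It follows that $\rho[u]$ and $Z_S$ consist of simple diagrams. The linear part of $\rho[u]$ is $\sum_e\Pi_eu_e\in\cA$, and the parts of degree zero are read off from \eqref{eq:poly}.

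An edge of $Z_S$ either contains an inner variable or consists of all of $x_e$ for some $e\not\subseteq S$. In the second case $Q_S$ integrates out one of its variables. So the diagrams of $Q_S(fZ_S)$ and $Q_SZ_S$ are simple and anchored. An edge containing an inner variable of one factor cannot coincide with an edge of another factor. This proves the last assertion, and with it the assertions about $v_S[u]$.

(b) The expression in braces in \eqref{eq:iter} has no constant or linear term, and $\Pi_e$ is bounded in supremum norm. For $u=u^0$, the iteration therefore maps a ball of radius $C\varepsilon$ into itself, with Lipschitz constant $O(\varepsilon)$. It has a fixed point $\phi$, and $\|\phi_e^{(R)}-\phi_e\|_\infty\le C\varepsilon^{R+1}$.

Put $\tilde\rho=\prod_e(1+\phi_e)$. Summing the fixed-point equations over $e$, and using $\Pi\phi_e=\phi_e$ and $\Pi_eu_e^0=\Pi_e(\rho^0-1)$, gives $\Pi\tilde\rho=\Pi\rho^0$. Since $\log\tilde\rho-\log\rho^0\in\cA$, it follows that
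\[
\int(\tilde\rho-\rho^0)(\log\tilde\rho-\log\rho^0)=0 .
\]
Hence $\tilde\rho=\rho^0$. This is the usual uniqueness argument for information projections \citep{Csiszar1975}.

Cancelling the factors with $e\subseteq S$ gives $v_S^{q\rho^0}=Q_S(fZ)/Q_SZ$, where $Z=\prod_{e\not\subseteq S}(1+\phi_e)=1+O(\varepsilon)$. Replacing $\phi$ by $\phi^{(R)}$, truncating the geometric series for $1/Q_SZ$, and discarding degrees above $R$ each cost $O(\varepsilon^{R+1})$. The same applies to $\rho[u^0]$.
\end{proof}

Let $\Delta_0=G_{M_0}$ and $\Delta_\ell=G_{M_\ell}-G_{M_{\ell-1}}$. Write $D_N[u]$ for \eqref{eq:Dhat} with $\Delta_{\ell_a}u_{e_a}$ in place of $\hat\Delta_{e_a,\ell_a}$, so that $\E\hat D=D_N[u]$. In all our applications $\log N/\log\lambda$ is bounded, and hence so is the number of terms in \eqref{eq:Dhat}.

\begin{lemma}[Bias]\label{lem:bias}
Suppose that $\|u_e\|_{C^\beta}\le C$ and $\|u_e\|_\infty\le CM_0^{-\beta}$ for all $e$. Let $D$ have degree $r$ and a bounded kernel, or be closed with $\|g\|_2\le C$. Then $\|D_N[u]-D[u]\|_\infty\le C\lambda^{\beta r}N^{-\beta}$.
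\end{lemma}

\begin{proof}
By \eqref{eq:G}, $u_e=\sum_\ell\Delta_\ell u_e$ and $\|\Delta_\ell u_e\|_\infty\le C\lambda^\beta M_\ell^{-\beta}$ for all $\ell\ge0$. Let $i_0$ be the least nonnegative integer with $M_0^r\lambda^{i_0}>N$. It is bounded. The omitted multi-indices are those with sum $i\ge i_0$, and they contribute at most
\[
C\lambda^{\beta r}N^{-\beta}\sum_{i\ge i_0}(i+1)^r\lambda^{-\beta(i-i_0)}\le C\lambda^{\beta r}N^{-\beta}.\qedhere
\]
\end{proof}

To study $\hat D-\E\hat D$, split each argument in \eqref{eq:Dhat} into its mean and its centered part, and multiply out. In a given term, call an edge \emph{active} if it carries the centered part. An inactive edge is nonrandom and bounded by $C\max_e\|u_e\|_\infty$, and we absorb it into the kernel. This leaves a bounded number of terms
\begin{equation}\label{eq:V}
V=\int g(y)\prod_{a=1}^s\xi_a\bigl((x,y)_{E_a}\bigr)\,dy,\qquad s\ge1 .
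\end{equation}
Here $y$ collects the integrated variables, and $x$ the fixed ones, if any. The $\xi_a$ come from independent blocks. Each is a centered estimator \eqref{eq:uhat}, or a difference of two, with resolution at most $N_a$, where $N_a=M_{\ell_a}$ in the case of \eqref{eq:Dhat}.

\begin{lemma}[Variance]\label{lem:var}
\emph{(a)} Let $\nu_a$ count the variables of $E_a$ that are fixed or occur in $E_1\cup\dots\cup E_{a-1}$. For edges of any sizes, taken in any order,
\[
\E V^2\le Cn^{-s}\|g\|_2^2\prod_aN_a^{\nu_a}.
\]
\emph{(b)} Suppose that no variable is fixed and that the edges are distinct sets of size $k$. Order them so that $N_1\ge\dots\ge N_s$, and put $U_i=|E_1\cup\dots\cup E_i|$. Then
\begin{equation}\label{eq:kappa}
\E V^2\le Cn^{-s}\|g\|_2^2\Bigl(\prod_aN_a\Bigr)^{\kappa},\qquad\kappa=\max_{i\le s}\,(k-U_i/i).
\end{equation}
We have $\kappa=0$ for $s=1$, and $\kappa\le k-(k+1)/s$ for $s\ge2$. If $\prod_aN_a\le m^2$, then
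\begin{equation}\label{eq:var}
\E V^2\le C\|g\|_2^2\,n^{-1}(m^t/n)^{s-1}.
\end{equation}
\end{lemma}

\begin{proof}
(a) The bound increases with the $N_a$, so we may assume that $\xi_a$ is a single centered estimator of resolution $N_a$. Bound the variance of an average by its second moment over the sample size, one block at a time. Since $p_X$ and $1/q$ are bounded, \eqref{eq:G} gives
\[
\E V^2\le Cn^{-s}\int\Bigl\{\int|g(y)|\prod_a\prod_{v\in E_a}\Gamma_{N_a}\bigl((x,y)_v,\zeta_{a,v}\bigr)\,dy\Bigr\}^2d\zeta .
\]
For each integrated variable that occurs in an edge, select the factor $\Gamma$ belonging to its first edge. For fixed $\zeta$, the selected factors form a probability density in $y$. Apply Jensen's inequality with this density, which squares $g$ and the unselected factors, and then integrate over $\zeta$. A selected factor integrates to $1$, and the square of an unselected factor of edge $a$ integrates to $N_a$. Edge $a$ has $\nu_a$ unselected factors.

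(b) Here $\sum_{a\le i}\nu_a=ki-U_i\le\kappa i$. The sequence $\log N_a$ is nonincreasing and nonnegative, so summation by parts gives $\sum_a\nu_a\log N_a\le\kappa\sum_a\log N_a$. This proves \eqref{eq:kappa}. The bounds on $\kappa$ follow from $U_1=k$ and $U_i\ge k+1$ for $i\ge2$. Finally, the inequality $k-(k+1)/s\le t(s-1)/2$ is equivalent to $2(s-2)\le t(s-1)(s-2)$, which holds for all integers $s\ge2$. This gives \eqref{eq:var}.
\end{proof}

\section{Proof of Theorem~\ref{thm:an}}\label{app:an}

Fix a fold and a coalition $S$. Choose a deterministic $\bar d_n=o(n^{-1/4})$ such that $d_n\le\bar d_n$ with probability tending to one. Condition on the first two blocks, on the event that this inequality, the bounds on $\hat q$ and the conclusion of Lemma~\ref{lem:tilt} all hold. Write
\[
\hat v_S'-v_S=B+\xi',\qquad\hat v_S''-v_S=B+\xi'',
\]
where $B$ is the common bias and $\xi',\xi''$ are independent and centered.

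\emph{Step 1: bias.} Put $\rho^0=\exp(\theta^\star-\hat\theta)$. Then $\log\rho^0\in\cA$ and
\[
\|\rho^0-1\|_\infty\le Cn^{-\gamma},\qquad\|\rho^0\|_{C^\beta}\le C,\qquad\|\rho-\rho^0\|_2\le C\bar d_n .
\]
The last bound implies $\|v_S-v_S^{q\rho^0}\|_2\le C\bar d_n$ and $\|u_e-u_e^0\|_2\le C\bar d_n$.

In each term of $D_N[u]$, replace $u$ by $u^0$ one argument at a time. The other arguments are bounded, $\Delta_\ell$ is bounded on $L^2$, and the variables within an edge are distinct. Therefore $\|D_N[u]-D_N[u^0]\|_2\le C\bar d_n$. Lemmas~\ref{lem:exp}(b) and~\ref{lem:bias}, applied to $u^0$, now give
\[
\|B\|_2\le C\{\bar d_n+\lambda^{\beta R}m^{-\beta}+n^{-\gamma(R+1)}\}=o(n^{-1/4}).
\]
Also $\|B\|_\infty\le C$, because $\E\hat v_S'$ is a sum of a bounded number of bounded terms.

\emph{Step 2: pointwise variance.} Fix $x$ and apply Lemma~\ref{lem:var}(a) to a term of $\xi'(x)$, where $\prod_aN_a\le m$. If $s=1$, anchoring gives $\nu_1\le t$, so the second moment is at most $Cm^t/n$. If $s\ge2$, it is at most $Cm^k/n^s\le C(m^t/n)^s$, since $k\le2t$. By \eqref{eq:slack}, $\sup_x\E\xi'(x)^2\to0$, and likewise for $\xi''$.

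\emph{Step 3: nuisance remainder.} Let $W=\hat\delta_S-(f-v_S)^2$. By \eqref{eq:pyth},
\[
PW=PB^2+P(B\xi')+P(B\xi'')+P(\xi'\xi'').
\]
The first term is $o(n^{-1/2})$. By Lemma~\ref{lem:exp}(a), the others are sums of closed simple terms \eqref{eq:V} with $\prod_aN_a\le m^2$. In the second and third, the kernels have $L^2$ norm at most $C\|B\|_2$. In the fourth, $s\ge2$. Hence \eqref{eq:var} bounds their second moments by $C\|B\|_2^2/n$ and $Cm^t/n^2$ respectively, and $PW=o_P(n^{-1/2})$.

\emph{Step 4: combination and variance consistency.} We have
\[
W=-(f-v_S)(2B+\xi'+\xi'')+(B+\xi')(B+\xi'').
\]
Steps 1 and 2 and the independence of $\xi',\xi''$ give $\E PW^2\to0$. On the evaluation fold, therefore, $(\Pn-P)W=o_P(n^{-1/2})$ and $\Pn W^2=o_P(1)$. Summing over coalitions and folds proves the expansion. The bound on $\Pn W^2$ shows that $\hat\sigma_j$ differs by $o_P(1)$ from the sample standard deviation of the $\psi_j(X_i)$. As $\psi_j$ is bounded, the law of large numbers, the central limit theorem and Slutsky's lemma give the statements on variance, normality and coverage.

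\emph{Step 5: Monte Carlo integration.} In each diagram, draw the inner variables created by $Q_S$ from the conditional law of $q$ given $x_S$, and draw the others uniformly. At every point $\E\hat\Delta_{e,\ell}^2\le C(1+M_\ell^k/n)$. By independence of the blocks, a single draw thus has second moment at most $C(1+m^k/n)=o(n)$, uniformly in $x$. An average of $n$ draws adds an error with second moment $o(1)$. Given the data, these errors are centered and independent across observations and between $\hat v_S'$ and $\hat v_S''$. The resulting changes in $\hat\delta_S(X_i)$ are centered, uncorrelated across $i$, and have second moment $o(1)$. They do not affect Step 4. $\square$

\section{Proof of Theorem~\ref{thm:eff}}\label{app:eff}

Now $d_n=0$ and $\theta^\star=\log p_X$, and we may take $c_0=\mathrm e^L$. Fix a fold and condition on $q$, on the event of Lemma~\ref{lem:tilt}. Then $\log\rho\in\cA$, $\|\rho\|_{C^\beta}\le C$ and $\|\rho-1\|_\infty\le\varepsilon:=Cn^{-\gamma}$. All bounds below are uniform over $\cP$.

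\emph{Step 1: vanishing of the low degrees.} Since $\|h_j^q\|_2\le C$, Lemma~\ref{lem:exp}(b) gives
\[
F=\Psi_j-Ph_j^q+O(\varepsilon^{R+1}).
\]
The diagrams of $F$ of degree above $R$ also total $O(\varepsilon^{R+1})=o(n^{-1/2})$. By the definition of $h_j^q$, we have $\int q\,g\,(\psi_j^q-h_j^q)=0$ for every $g\in\cA$. This removes the part of degree zero and the linear terms coming from $\rho[u]$. The other linear terms have the form $\int q\,(f-v_S^q)\,g(x_S)$ and also vanish. Only degrees $2,\dots,R$ remain.

\emph{Step 2: estimation of the remaining diagrams.} They are closed and simple, with kernels bounded in $L^2$. By Lemma~\ref{lem:bias} and \eqref{eq:slack}, their bias is $O(\lambda^{\beta R}m^{-2\beta})=o(n^{-1/2})$. A term with one active edge has at least one inactive edge, so \eqref{eq:var} bounds its second moment by $C\varepsilon^2/n$. For two or more active edges the bound is $Cm^t/n^2$. Both are $o(1/n)$. Hence
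\[
\hat F=\Psi_j-Ph_j^q+o_P(n^{-1/2}),\qquad\hat F=o_P(1).
\]

\emph{Step 3: stability of the projection.} With $g=h_j^q-h_j\in\cA$, the two projection identities give
\[
\int qg^2=\int q(\psi_j^q-\psi_j)g+\int(q-p_X)(\psi_j-h_j)g\le C\|q-p_X\|_\infty\|g\|_2 .
\]
Thus $\|h_j^q-h_j\|_2\le C\|q-p_X\|_\infty\to0$. On the evaluation fold, $(\Pn-P)g=o_P(n^{-1/2})$ and $\Pn g^2=o_P(1)$. Together with Step 2, this proves the expansion.

The same inequality shows that $p_X\mapsto h_j$ is continuous from the supremum norm to $L^2$. The densities in $\cP$ form a compact set, so the functions $h_j^2$ are uniformly integrable. The Lindeberg theorem and the weak law of large numbers therefore apply along every sequence of laws in $\cP$. This gives uniform asymptotic normality and the consistency of $\hat\tau_j^2$.

\emph{Step 4: the efficiency bound.} Suppose that $\|\log p_X\|_{C^\beta}<L$ and let $g\in\cA$ be a polynomial. The laws $P_\delta$ with densities proportional to $p_X\mathrm e^{\delta g}$ lie in $\cP$ for small $|\delta|$. By \eqref{eq:pyth}, $\Psi_j(P_\delta)=P_\delta\psi_j+O(\delta^2)$, with $\psi_j$ computed at $P$. The derivative at zero is $\mathrm{Cov}_P(\psi_j,g)=\mathrm{Cov}_P(h_j,g)$. These polynomials are dense in $\cA$, so the supremum of the information bounds $\mathrm{Cov}_P(h_j,g)^2/\Var_P\,g$ is $\tau_j^2$. The estimator $\tilde\Psi_j$ is regular by Step 3 and attains this value, which is therefore the efficiency bound. $\square$

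\section{Proof of Theorem~\ref{thm:sharp}: upper bound}\label{app:up}

We use a fixed number of independent blocks, with the new tuning
\[
m=\lceil n^{2/(4\beta+t)}\rceil,\quad R=7,\quad M_0=\lceil m^{1/4}\rceil,\quad\lambda=\lceil m^{\beta/(7k)}\rceil,\quad N=m^2\lambda^7 .
\]
The target rate is $r_n=m^{-2\beta}\asymp m^{t/2}/n$. Since $\beta\le t/4$, we have $1/n\le Cr_n^2$.

\emph{Step 1: a sharper preliminary fit.} Start from \eqref{eq:tilt} with $\hat q\equiv1$. Suppose that the current fit has $\log q\in\cH$ and $\|\log\rho\|_\infty\le\varepsilon$. Since $\log\rho\in\cA$,
\[
\log\rho=\Pi\log\rho=\sum_e\Pi_eu_e+O(\varepsilon^2).
\]
On a fresh block take $M=\lceil n^{1/(2\beta+k)}\rceil$. Bernstein's inequality for the $O(M^k)$ coefficients of $\hat u_{e,M}$, together with \eqref{eq:G}, gives $\|\hat u_{e,M}-u_e\|_\infty\le CM^{-\beta}\sqrt{\log n}$ with probability $1-O(1/n)$.

Replace $\log q$ by an element of $\cH$ that is closest in supremum norm, up to $1/n$, to $\log q+\sum_e\Pi_e\hat u_{e,M}$. As $\log p_X\in\cH$, the new error is at most $C(\varepsilon^2+M^{-\beta}\sqrt{\log n})$. By Lemma~\ref{lem:tilt} the initial error is $O(n^{-\gamma})$, so a fixed number of such steps reaches $O(M^{-\beta}\sqrt{\log n})$. Because $2\beta+k<2(4\beta+t)$, we obtain
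\[
\varepsilon:=\|\rho-1\|_\infty\le Cm^{-\beta/4},\qquad\|\rho\|_{C^\beta}\le C,
\]
with probability $1-O(1/n)$. We condition on $q$, on this event. The final estimator is clipped to $[0,M_f^2]$, which contains $\Psi_j$, so the complementary event adds $O(1/n)$ to the risk.

\emph{Step 2: decomposition.} It suffices to estimate $P(f-v_S)^2$ for each $S$. Let $A=v_S-v_S^q$, and let $A_1$ be the part of degree one of $v_S[u]$. By \eqref{eq:pyth}, $P(f-v_S)^2=P(f-v_S^q)^2-PA^2$. A sample mean estimates the first term with risk $O(1/n)$.

Since $A_1$ is a function of $x_S$, we have $P(AA_1)=P\{(f-v_S^q)A_1\}$ and $\int q(f-v_S^q)A_1=0$. Consequently
\begin{equation}\label{eq:three}
PA^2=2\int q\,(\rho-1)(f-v_S^q)A_1-\int q\rho A_1^2+\int q\rho\,(A-A_1)^2 .
\end{equation}
The first integral is a sum of closed diagrams of degree two, if we allow the edge $[p]$ with $u_{[p]}=\rho-1$. Formula \eqref{eq:uhat} applies to this edge too. In the other two integrals, substitute the expansions of Lemma~\ref{lem:exp} and discard degrees above seven. The cost is $O(\varepsilon^8)=O(r_n)$. Each resulting diagram is the closed product of a diagram of $\rho[u]$ and two anchored simple diagrams $D',D''$. Either $D'$ and $D''$ both have degree one, or both have degree at least two.

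\emph{Step 3: degree two.} In each such diagram the two edges share at most $t$ variables, by anchoring. Use the estimator
\[
D(\hat u_{e_1,m},\hat u_{e_2,m^2})+D(\hat u_{e_1,m^2},\hat u_{e_2,m})-D(\hat u_{e_1,m},\hat u_{e_2,m}),
\]
with the two arguments computed on different blocks. In its mean, replacing $G_{m^2}$ by the identity costs $O(m^{-2\beta})$. The remaining bias is $-D(u_{e_1}-G_mu_{e_1},u_{e_2}-G_mu_{e_2})=O(m^{-2\beta})$. Lemma~\ref{lem:var}(a), with the finer edge first, bounds the variance by $C(1/n+m^t/n^2)=O(r_n^2)$.

\emph{Step 4: degrees three to seven.} Use \eqref{eq:Dhat}. By Lemma~\ref{lem:bias}, the bias is $O(\lambda^{7\beta}N^{-\beta})=O(r_n)$. Consider a term \eqref{eq:V} with $s$ active edges. For $s=1$ its second moment is $O(1/n)$. For $s=2$ there is an inactive edge, and \eqref{eq:kappa} gives the bound
\[
C\varepsilon^2N^{t/2}/n^2\le Cm^{-\beta/2}\lambda^{7t/2}r_n^2\le Cr_n^2 .
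\]
For $s\ge3$ we prove in Step 5 that
\begin{equation}\label{eq:claim}
\Bigl(\prod_aN_a\Bigr)^\kappa\le m^{ts/2}\lambda^{7k}.
\end{equation}
By \eqref{eq:kappa}, the second moment is then at most $Cr_n^s\lambda^{7k}\le Cr_n^3m^\beta\le Cr_n^2$, as required.

\emph{Step 5: counting variables.} Since $\prod_aN_a\le m^2\lambda^7$ and $\kappa\le k$, inequality \eqref{eq:claim} holds whenever $\kappa\le ts/4$. The general bound $k-(k+1)/s$ is at most $ts/4$ as soon as $t(s-2)\ge4$. This leaves the following cases.

If $t=1$ and $s\in\{4,5\}$, the active edges form a simple graph, so $U_2,U_3\ge3$ and $U_i\ge4$ for $i\ge4$. Thus $\kappa\le1$ for $s=4$ and $\kappa\le6/5$ for $s=5$. Both are at most $s/4$.

If $s=3$ and $U_3\ge k+2$, then $\kappa\le\max(t/2,2t/3)\le3t/4$.

Finally, let $s=3$ and $U_3=k+1$. The three edges omit three different variables of their union, so every variable of the union lies in at least two active edges. The diagram $D'$ cannot contribute exactly one active edge, because an inner variable of that edge would lie in no other active edge. The same holds for $D''$. They cannot both contribute two, so one of them is entirely inactive, and both are if they have degree one. In either case of Step 2, at least two edges are inactive. Each of these has resolution at least $M_0$, so $\prod_aN_a\le N/M_0^2\le m^{3/2}\lambda^7$. Since $\kappa\le(2t+1)/3\le t$, we again obtain \eqref{eq:claim}. $\square$

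\section{Proof of Theorem~\ref{thm:sharp}: lower bounds}\label{app:low}

Constants in this section may also depend on $f$.

\emph{Step 1: the alternatives.} Since $f$ is not a function of $x_{-j}$, some $\zeta(y)=\sqrt2\cos(\pi ly)$ with $l\ge1$ makes $f_\zeta(x_{-j})=\int f(x)\zeta(x_j)\,dx_j$ nonzero in $L^2$. Fix $J\subseteq[p]\setminus\{j\}$ with $|J|=t$, and a smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$ and $\int\varphi^2=1$. For independent uniform signs $\omega_z$, indexed by $z\in\{0,\dots,M-1\}^J$, set
\[
H_\omega(x)=\zeta(x_j)\sum_z\omega_z\prod_{i\in J}\varphi(Mx_i-z_i),\qquad\delta=\delta_0M^{-\beta}.
\]
Let $P_0$ be the uniform law and let $P_\omega$ have density $1+\delta H_\omega$. This density depends on $k$ coordinates, and $\|\delta H_\omega\|_{C^\beta}\le C\delta_0$. So $P_0,P_\omega\in\cP$ for a small constant $\delta_0$.

Let $\bar P$ be the average of $P_\omega^{\otimes n}$ over $\omega$. For an independent copy $\omega'$ of $\omega$,
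\begin{equation}\label{eq:chi}
1+\chi^2(\bar P,P_0^{\otimes n})=\E\Bigl(1+\delta^2M^{-t}\sum_z\omega_z\omega_z'\Bigr)^n\le\exp\bigl(n^2\delta^4M^{-t}/2\bigr).
\end{equation}

\emph{Step 2: separation.} Let $v_S^0$ and $\psi_j^0$ be computed at $P_0$. Applying \eqref{eq:pyth} under $P_\omega$ gives
\[
\Psi_j(P_\omega)-\Psi_j(P_0)=\delta\int\psi_j^0H_\omega-\sum_{S\not\ni j}w_S\bigl(\Omega_S-\Omega_{S\cup\{j\}}\bigr),
\]
where
\[
\Omega_S=\delta^2\int\frac{[\I_S\{(f-v_S^0)H_\omega\}]^2}{1+\delta\,\I_SH_\omega}\ge0 .
\]
The term $\delta\int\psi_j^0H_\omega$ is centered in $\omega$, and its variance is at most $C\delta^2M^{-t}$. This is $o(\delta^4)$ as $M\to\infty$, because $2\beta<t$.

Let $S'$ contain $j$. If $J\subseteq S'$, then $H_\omega$ is a function of $x_{S'}$ and $\Omega_{S'}=0$. Otherwise put $d=|J\setminus S'|\ge1$. For fixed $x_{S'}$, the quantity $\I_{S'}\{(f-v_{S'}^0)H_\omega\}$ is a sum of at most $M^d$ independent signs with coefficients $O(M^{-d})$. Thus $\E\Omega_{S'}\le C\delta^2/M$.

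For $S=[p]\setminus\{j\}$ we have $\I_SH_\omega=0$, so
\[
\delta^{-2}\Omega_S=\int f_\zeta^2\prod_{i\in J}\varphi^2(Mx_i\bmod1)\longrightarrow\|f_\zeta\|_2^2>0 .
\]
The convergence holds because the bounded periodic factor tends weakly to its mean. The other $\Omega_S$ with $j\notin S$ enter with the same sign. Hence there is $c_1>0$ such that, with probability tending to one over $\omega$,
\begin{equation}\label{eq:sep}
\Psi_j(P_\omega)\le\Psi_j(P_0)-c_1\delta^2 .
\end{equation}

\emph{Step 3: the minimax bound.} Take $M=\lceil n^{2/(4\beta+t)}\rceil$. For small $\delta_0$, \eqref{eq:chi} bounds the total variation distance between $\bar P$ and $P_0^{\otimes n}$ by $1/4$. The test that rejects when $T_n\le\Psi_j(P_0)-c_1\delta^2/2$ therefore has error probabilities summing to at least $3/4$. By \eqref{eq:sep}, every estimator satisfies
\[
\sup_{P\in\cP}P^{\otimes n}\bigl\{|T_n-\Psi_j(P)|\ge c_1\delta^2/2\bigr\}\ge3/8-o(1).
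\]
As $\delta^2\asymp n^{-4\beta/(4\beta+t)}$, this is the required lower bound. For $\beta<t/4$ we have $\sqrt n\,\delta^2\to\infty$, which also excludes uniform asymptotic normality.

\emph{Step 4: the boundary.} Let $\beta=t/4$, and suppose that $T_n$ is uniformly asymptotically normal with $s\le\bar s$. Take $M=\lceil C_*n^{1/t}\rceil$ for a constant $C_*\ge1$. By \eqref{eq:chi}, the total variation distance is at most $CC_*^{-t}$, with $C$ independent of $C_*$. On the event \eqref{eq:sep}, for large $n$,
\[
\sqrt n\{\Psi_j(P_0)-\Psi_j(P_\omega)\}\ge y_*:=c_1\delta_0^2C_*^{-t/2}/2 .
\]
Let $\Phi$ be the standard normal distribution function, which is bounded and Lipschitz. The statistic $\Phi(\sqrt n\{\Psi_j(P_0)-T_n\})$ takes values in $[0,1]$. Its mean is $1/2+o(1)$ under $P_0^{\otimes n}$, and at least $\Phi(y_*/\sqrt{1+\bar s^2})-o(1)$ under $\bar P$. The difference of these means cannot exceed the total variation distance. Hence $cC_*^{-t/2}\le CC_*^{-t}$ with $c>0$ independent of $C_*$, which is false for large $C_*$. $\square$

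\end{document}
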